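\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Synchronizing randomly drifting clocks under arbitrary bounded delays: a tight $\log\log D$ law for networks of polynomial growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network of diameter $D$, one node keeps the reference time. The others have independent clocks that follow the stochastic model of Freris, Borkar and Kumar: they start together, and each \emph{skew} (rate) is the exponential of an Ornstein-Uhlenbeck process, normalized to have mean one. Packet delays are at most one time unit, and are otherwise unknown, asymmetric and time-varying. Each node must display a logical clock whose rate stays within a fixed factor $1\pm\mu$ of the rate of its own clock, where $0<\mu\le1/2$.

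We prove that on every network of polynomial growth, the smallest root-mean-square \emph{offset} that can be guaranteed between nodes $d\le D/2$ hops apart is of order $d\,\bigl(1+\log\frac{\log 2D}{\log 2d}\bigr)$. For neighbors this is $\Theta(\log\log D)$, exponentially below the known optimum $\Theta(\log D)$ for worst-case skews. The upper bound is attained by a distributed asynchronous protocol that knows $D$, even if delays are chosen with full knowledge of the clocks. The lower bound holds for every protocol that obeys the rate constraint, even if delays are deterministic.

The analysis of the protocol is pathwise. It gives a deterministic $O(\log\log D)$ bound on any connected graph when clocks gain or lose $O((1+T)^\gamma)$ in time $T$, for a fixed $\gamma<1$. The mean-square upper bounds also survive unknown constant frequency errors of up to $\mu/4$, from time $16D^2$ on.
\end{abstract}

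\section{Introduction}

Most uses of time in a wireless sensor network are local. Two nodes that share a slotted channel, or wake up to exchange a packet, must agree with each other far more closely than with a node at the other end of the network. Their clocks must also run steadily, since a clock that halts or leaps cannot measure the length of a slot.

The main obstacle is that one-way delays are unknown and differ in the two directions of a link. Time-stamps cannot tell such an asymmetry from a clock offset~\cite{LL,FGK}. If delays range up to $\Delta$, some pair of nodes in a network of diameter $D$ can be forced to disagree by order $\Delta D$~\cite{BW}. Less obviously, the size of the network affects even neighbors. When delays and clock rates both vary adversarially within fixed bounds, the best possible guarantee between neighbors is of order $\Delta\log D$~\cite{FL,LLW}.

That lower bound needs oscillators that run fast or slow, in a coordinated pattern, for as long as the adversary likes. Freris, Borkar and Kumar~\cite{FBK} proposed a different description of a clock, in which the rate fluctuates randomly and reverts to its nominal value. Their theorems concern the estimation of rates. To estimate offsets they assume symmetric delays, and they give no network-wide bound on the resulting error. We determine the accuracy that can be achieved in their clock model when the symmetry assumption is dropped.

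\subsection{Problem setup}

We use the terminology of~\cite{FBK}: the \emph{skew} of a clock is its rate, and an \emph{offset} is a difference of displays. The offset between neighbors is what the distributed computing literature calls ``local skew.''

Each node reads its own clock and exchanges packets with its neighbors. We take the delay bound $\Delta$ as the unit of time, and assume nothing else about delays. Node $i$ displays a \emph{logical clock} $L_i(t)$, which may run faster or slower than its own clock by a fraction at most $\mu$. The aim is to keep $L_i(t)-L_j(t)$ small at all times, as a function of the hop distance $d(i,j)$.

\subsection{Main Results}

Consider a network in which the number of nodes within $r$ hops of any node is bounded by a fixed polynomial in $r$. Lines and lattices are examples. For independent clocks following the model of~\cite{FBK}, we show in Theorem~\ref{main} that the optimal root-mean-square offset at distance $d\le D/2$ is, up to constant factors,
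\begin{equation}\label{profile}
\Phi(d):=d\left(1+\log\frac{\log 2D}{\log 2d}\right).
\end{equation}
Neighbors can therefore be kept within $O(\log\log D)$ of each other, and no better order is possible. At distances $d\ge D^{c}$, for a fixed $c>0$, the offset is $O(d)$.

The double logarithm arises as follows. Removing an error of size $A$ at a bounded rate takes time proportional to $A$. In that time a worst-case clock can regain a fixed fraction of $A$, whereas a model clock regains only about $\sqrt A$. The new error has to be measured and removed in turn. Each such round adds a constant to the offset per hop, because the delays may have changed. Getting from $D$ down to a constant takes $\log D$ rounds of division, but only $\log\log D$ rounds of taking square roots.

We turn this into a protocol that runs all the rounds concurrently, on widely separated time scales. Its guarantee, Theorem~\ref{pathwise}, holds for each sample path on any connected graph. It yields a deterministic bound for clocks whose time error grows like a sublinear power (Corollary~\ref{mask}), and it allows small constant frequency errors to be calibrated out (Corollary~\ref{calib}).

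For the lower bound, the adversary has no control over the clocks. We show that a slow deterministic change in the delays is statistically almost indistinguishable from the natural fluctuation of the clocks, and that this is enough to force a constant fraction of the rounds.

\section{Related Literature}

The impossibility of separating offsets from delay asymmetries goes back to Lundelius and Lynch~\cite{LL}. Its consequences for networks were worked out in~\cite{BW} and, for affine clocks, in~\cite{FGK}. Statistical approaches typically assume that link measurements are unbiased, and obtain error variances given by effective resistances~\cite{GK,BH}. Random fluctuations of the skew are treated by Kalman filtering in~\cite{FBK}, and as a noise input to a linear protocol in~\cite{Mallada}.

The work closest to ours is on \emph{gradient clock synchronization}. Fan and Lynch~\cite{FL} introduced the problem and proved a lower bound of order $\log D/\log\log D$ between neighbors. Lenzen, Locher and Wattenhofer~\cite{LLW} established the tight order $\log D$ for fixed bounds on the rates, with offset $O(d(1+\log(D/d)))$ at distance $d$. An extension to dynamic networks appears in~\cite{KLLO}.

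Recently Lenzen~\cite{Lenzen} obtained $O(\Delta+\delta\log D)$ between neighbors when measurement errors change by at most $\delta$ on the relevant time scale. He also used short-term frequency stability to enlarge the base of the logarithm. In our setting delays may change abruptly, so $\delta$ is of order $\Delta$, and instantaneous skews fluctuate by an amount that does not shrink with $D$. Our gain has a different source, namely that the fluctuations of the skew average out.

Several ingredients are borrowed. A hierarchy of permitted offsets per hop, increasing by a constant at each level, is central to~\cite{LLW}. The operation performed at one level of our protocol is a distributed form of the infimal convolution used for Lipschitz extension~\cite{McShane}. The nested segments in our lower bound come from~\cite{FL,LLW}. There, the adversary alters the clocks to make two executions identical. We replace that step by Le Cam's two-point method~\cite{Tsybakov}.

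\section{Stochastic Clock Model}\label{model}

The network is a finite connected undirected graph of diameter $D\ge1$. We write $B(i,r)$ for the set of nodes within distance $r$ of $i$. Node $i$ has a continuous, strictly increasing, unbounded display $\tau_i(t)$ with $\tau_i(0)=0$. Node $0$ is the reference, so $\tau_0(t)=t$. Let $x_i(t):=\tau_i(t)-t$, and set $x_i(t)=0$ for $t<0$.

\begin{ass}[Clock model of~\cite{FBK}]\label{clocks}
For $i\ne0$, the display is $\tau_i(t)=\int_0^ta_i(s)\,ds$, where
\begin{equation}
a_i(t)=e^{X_i(t)-\frac12\Var X_i(t)},\qquad dX_i=-\alpha_iX_i\,dt+\ep_i\,dW_i,\qquad X_i(0)=0.
\end{equation}
The $W_i$ are independent standard Brownian motions. The pairs $(\alpha_i,\ep_i)$ lie in a fixed compact set $\mathcal K\subset(0,\infty)^2$.
\end{ass}

In particular $\E[a_i(t)]=1$, and $\E[a_i(t)^2]$ is uniformly bounded.

\begin{ass}[Polynomial growth]\label{growth}
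There are a constant $\Gamma$ and an integer $\nu\ge1$ such that $|B(i,r)|\le\Gamma r^\nu$ for all $i$ and all $r\ge1$.
\end{ass}

These assumptions are in force only where we invoke them. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\mu$, on the exponent $\gamma$ introduced next, and on $\mathcal K,\Gamma,\nu$ where these are in use.

\subsection{Model Properties}

We need one property of the model for each half of the main result. Write $\osc(x;I):=\sup_{s,s'\in I}|x(s)-x(s')|$.

\begin{defn}[Wander]
Fix $\gamma\in(0,1)$. The \emph{wander} $\omega(i,t)$ is the least $\omega\in[1,\infty]$ such that
\begin{equation}
\osc(x_u;[t-r,t+r])\le\omega\,r^\gamma\qquad\text{for all } r\ge1 \text{ and } u\in B(i,r).
\end{equation}
\end{defn}

\begin{lem}[Moments of the wander]\label{moments}
Under Assumptions~\ref{clocks} and~\ref{growth}, with $\gamma=2/3$, we have $\E[\omega(i,t)^p]\le C_p$ for all $p\ge1$, all nodes $i$ and all $t\ge0$.
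\end{lem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Let $H^2(\PP,\PP'):=\int(\sqrt{d\PP}-\sqrt{d\PP'})^2$ be the squared Hellinger distance. The second property says that samples of a clock reveal little about their own spacing.

\begin{lem}[Changing the sampling period]\label{sampling}
Let $X,\tau$ belong to one clock satisfying Assumption~\ref{clocks}. Fix $t_*\ge0$ and an integer $J\ge1$. Let $\PP_\ell$ be the joint law of $(X(t))_{0\le t\le t_*}$ and $(\tau(t_*+n\ell))_{1\le n\le J}$. Then, with $C$ independent of $t_*$ and $J$,
\begin{equation}
H^2(\PP_\ell,\PP_{1/4})\le CJ(\ell-1/4)^2,\qquad 1/4\le\ell\le3/8.
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\section{Communication model}\label{comm}

Every packet sent to a neighbor arrives after a delay in $[0,1]$, which includes all processing. In general, delays may depend on the entire past and future of all clocks. A \emph{deterministic delay pattern} fixes in advance a delay for each directed link and each sending time.

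When the clock of a node reads $y$, its transmissions and its logical clock are measurable functions of three things: $y$, the packets received so far together with the readings at which they arrived, and random coins independent of the clocks. Finitely many packets are sent in bounded time. Simultaneous arrivals are processed in a fixed order.

\begin{defn}[Admissible protocol]
Fix $\mu\in(0,1/2]$. A protocol is \emph{admissible} if in every execution $L_i(0)=0$ and
\begin{equation}\label{rate}
(1-\mu)(\tau_i(t)-\tau_i(s))\le L_i(t)-L_i(s)\le(1+\mu)(\tau_i(t)-\tau_i(s)),\qquad 0\le s\le t.
\end{equation}
\end{defn}

We write $\|Y\|_p:=(\E|Y|^p)^{1/p}$.

\begin{thm}[Optimal offset at every distance]\label{main}
Let Assumptions~\ref{clocks} and~\ref{growth} hold, and let $\Phi$ be as in (\ref{profile}). There are constants $c,C>0$, depending only on $\mu,\mathcal K,\Gamma,\nu$, with the following properties.
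\begin{enumerate}
\item There is an admissible protocol, whose only parameters are $D$ and $\mu$, such that for any delays in $[0,1]$, all $t\ge0$ and all $i\neq j$,
\begin{equation}\label{upper}
\|L_i(t)-L_j(t)\|_2\le C\,\Phi(d(i,j)),\qquad \|L_i(t)-t\|_2\le CD.
\end{equation}
\item For every admissible protocol, every $t_0\ge0$ and every integer $1\le d\le D/2$,
\begin{equation}\label{lower}
\sup\ \max_{d(i,j)=d}\|L_i(t)-L_j(t)\|_2\ge c\,\Phi(d),
\end{equation}
where the supremum is over deterministic delay patterns and times $t\ge t_0$. The protocol may depend on the graph and on all clock parameters, and its packets may have any content.
\end{enumerate}
\end{thm}

Part 1 is proved in Sections~\ref{protocol} and~\ref{analysis}, and part 2 in Section~\ref{limit}.

\section{Multiscale clock synchronization protocol}\label{protocol}

\subsection{Parameter selection}

Fix $\gamma\in(0,1)$. Put $\lambda:=\gamma^{-1/3}>1$ and $\underline A:=C_0\log\log(16D)$, where $C_0=C_0(\gamma,\mu)$ is large. Start with the least integer $q$ such that $2^q\ge2\max(D,\underline A)$. Apply the map $q\mapsto\lceil q/\lambda\rceil$ until $2^q\le\underline A$ for the first time. Label the values obtained $q_N>\dots>q_0$. Level $k\in\{1,\dots,N\}$ has \emph{amplitude} $A_k$ and \emph{period} $P_k$, where
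\begin{equation}
A_k:=2^{q_k},\qquad P_k:=2^{\lceil\lambda q_k\rceil}.
\end{equation}
We also set $A_0:=2^{q_0}\le\underline A$.

\begin{lem}[Scales]\label{scales}
If $C_0$ is large enough, then for $1\le k\le N$:
\begin{enumerate}
\item $2A_{k-1}\le A_k\le A_{k-1}^\lambda$ and $P_k\le2A_{k-1}^{\lambda^2}$. For $k<N$, the ratio $P_{k+1}/P_k$ is an integer that is at least $4$.
\item $\sum_{l=1}^NA_l/P_l\le\mu/2$. In particular $A_k\le P_k/4$.
\item $N-k\le\log_\lambda(2q_N/q_k)$, \ $P_1\ge3N$, \ and $2D\le A_N\le CD$.
\end{enumerate}
\end{lem}
\begin{proof}
For $k\ge1$ we have $q_k\ge\log_2C_0$. For large $C_0$ this gives $q_k-q_{k-1}\ge3$, so the iteration stops, and 1) follows from the definitions. Since $A_k/P_k\le2^{-(\lambda-1)q_k}$, summing a geometric series gives 2).

By induction $q_k\le q_N\lambda^{-(N-k)}+\lambda/(\lambda-1)$, and the last term is at most $q_k/2$. This bounds $N-k$. As $q_N\le2+\log_2(D+\underline A)$, we get $3N\le3+3\log_\lambda(2q_N)\le\underline A<P_1$ for large $C_0$, uniformly in $D$. Finally, $2D\le A_N\le4\max(D,\underline A)\le CD$.
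\end{proof}

Set $S_N:=1$. For $k=N-1,\dots,1$, define the \emph{charge per hop} $Q_k$, the \emph{slope} $S_k$ and the \emph{range} $R_k$ by
\begin{equation}
Q_k:=\Bigl(1+\frac{A_k}{P_k}\Bigr)S_{k+1}+1,\qquad S_k:=Q_k+1,\qquad R_k:=\Bigl\lceil\frac{A_k}{Q_k-S_{k+1}}\Bigr\rceil.
\end{equation}
For the analysis, let $\rho_k:=2P_k/S_{k+1}$ for $k<N$, and $\rho_N:=\infty$. Lemma~\ref{scales} gives
\begin{equation}\label{Sbound}
S_k\le2e^{1/4}(N-k+1)\le3(N-k+1)\le P_1.
\end{equation}
For $k<N$ it follows that
\begin{equation}\label{Rbound}
R_k\le A_k,\qquad R_k\le P_k/S_{k+1}+1\le\rho_k,\qquad\rho_{k+1}\ge4\rho_k.
\end{equation}

\subsection{Specification}

Every node $i$, including the reference, builds \emph{schedules} $\phi_i^N,\dots,\phi_i^1:\R\to\R$. The value $\phi^k_i(z)$ is the reading of its own clock at which, according to level $k$, it should display logical time $z$. The function $\phi_i^k$ is linear between consecutive multiples of $P_k$, and $\phi_i^k(z)=z$ for $z\le3P_k$. The first three routines below are run for each \emph{epoch} $m\ge4$.

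\begin{enumerate}
\item \textbf{Beacon tracking (level $N$):} The reference broadcasts beacon $m$ at time $(m-3)P_N$. Every other node rebroadcasts it on first receipt. Let $\beta_i(m)$ be the time at which $i$ first has it, and put
\begin{equation}
y_i(m):=\tau_i(\beta_i(m))+3P_N.
\end{equation}
Then $\phi_i^N(mP_N)$ is the point nearest to $y_i(m)$ in the interval $\phi_i^N((m-1)P_N)+P_N+[-A_N,A_N]$.

\item \textbf{Token flooding (level $k<N$):} At the time $e_i$ when its clock reads $\phi_i^{k+1}(mP_k)-3P_k$, node $i$ creates a token with label $(k,m)$ and count $0$. Suppose a node creates or receives a token whose count $h$ is less than $R_k$, and less than the count of every token with that label that it has held before. It then immediately broadcasts the token with count $h+1$.

\item \textbf{Schedule update (level $k<N$):} Let $\theta_i(h)\le e_i$ be the first time at which $i$ holds a token $(k,m)$ of count at most $h$. At time $e_i$ it sets $\phi_i^k(mP_k):=\phi_i^{k+1}(mP_k)-\delta_i$, where
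\begin{equation}\label{update}
\delta_i:=\min\Bigl\{A_k,\ \max_{0\le h\le R_k}\bigl[\tau_i(e_i)-\tau_i(\theta_i(h))-Q_kh\bigr]\Bigr\}.
\end{equation}
Since $\theta_i(0)=e_i$, we have $0\le\delta_i\le A_k$.

\item \textbf{Display:} $L_i(t):=(\phi_i^1)^{-1}(\tau_i(t))$.
\end{enumerate}

Thus a node advances its schedule when some node $h$ hops away appears to be ahead by more than $Q_kh$.

\begin{rem}[Design]
Tokens are not held at intermediate nodes, and the whole charge $Q_kh$ is applied at the receiver. Hence the clock errors of intermediate nodes do not add up along a path. Also, each correction is computed afresh from the level above, so errors are not carried from one epoch to the next.
\end{rem}

\subsection{Implementation issues}

\begin{lem}[The protocol is admissible]\label{admissible}
For all clocks and delays, the schedules have slopes in $[1-\mu/2,1+\mu/2]\subset[3/4,5/4]$, and
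\begin{equation}\label{tail}
0\le\phi_i^k-\phi_i^1\le2A_{k-1}.
\end{equation}
Node $i$ knows $\phi_i^k(z)$ by the time its clock reads $\phi_i^k(z)-P_k$. The protocol is therefore causal and satisfies (\ref{rate}).
\end{lem}
\begin{proof}
The slope of $\phi_i^N$ is within $A_N/P_N$ of $1$. As $P_k$ divides $P_{k+1}$, the difference $\phi_i^{k+1}-\phi_i^k$ interpolates values in $[0,A_k]$ at spacing $P_k$. Lemma~\ref{scales} now gives the slope bounds and (\ref{tail}). Inverting $\phi_i^1$ gives (\ref{rate}).

For causality, start at level $N$. If beacon $m$ has not arrived by reading $\phi_i^N((m-1)P_N)-P_N$, then $y_i(m)>\phi_i^N((m-1)P_N)+2P_N$, and the nearest point is the right endpoint of the interval. So $\phi_i^N(mP_N)$ is known at that reading in either case.

Now assume the claim for level $k+1$. As $P_{k+1}\ge3P_k$, the reading at which to create a token is known in time. For $(m-1)P_k<z\le mP_k$, the value $\phi_i^k(z)$ is known at reading
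\[
\phi_i^{k+1}(mP_k)-3P_k\le\phi_i^k(z)+A_k+\tfrac54P_k-3P_k\le\phi_i^k(z)-P_k.\qedhere
\]
\end{proof}

\begin{rem}[Communication cost]
By (\ref{Rbound}), a node broadcasts at most $A_k$ times per epoch of level $k$. Amortized over epochs, this is at most $\mu/2$ broadcasts per unit of logical time for all levels together. A packet holds at most three integers.
\end{rem}

\section{Network-wide offset bounds}\label{analysis}

The arguments in this section are deterministic up to and including Corollary~\ref{mask}. Fix the clocks, the delays, a node $i$ and a time $t\ge0$. Define
\begin{equation}
z_0:=L_i(t),\qquad T_u^k(z):=\tau_u^{-1}(\phi_u^k(z)),\qquad\eta_k:=A_{k-1}/10.
\end{equation}
Here $T^k_u(z)$ is the reference time at which level $k$ of node $u$ reaches $z$. Note that $\eta_k\le A_k/20$.

We regard the epochs $m\le3$ as having been run at times $(m-3)P_k\le0$ with zero delays. The routines then return the prescribed initial values $\phi_u^k(mP_k)=mP_k$, so these epochs need no separate treatment.

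\begin{defn}[Calm levels]
A level $k<N$ is \emph{calm} if $\osc(x_u;[t-20P_k,t+20P_k])\le\eta_k$ for all $u\in B(i,6P_k)$. Let $M$ be the least positive integer such that
\begin{equation}
\osc(x_u;[t-20nP_N,t+20nP_N])\le n\eta_N\qquad\text{for all nodes $u$ and integers } n\ge M,
\end{equation}
with $M=\infty$ if there is none. Level $N$ is \emph{calm} if $M=1$.
\end{defn}

We write $a=b\pm\eta$ for $|a-b|\le\eta$. If $\osc(x_u;I)\le\eta$ on an interval $I$, then
\begin{equation}\label{convert}
\tau_u(s')-\tau_u(s)=s'-s\pm\eta,\qquad\tau_u^{-1}(\tau_u(s)+y)=s+y\pm\eta.
\end{equation}
The first relation holds for $s,s'\in I$. The second follows from it by monotonicity, provided that $s$, $s+y-\eta$ and $s+y+\eta$ lie in $I$.

\subsection{The top level}

\begin{lem}[Tracking the reference]\label{top}
Write $P=P_N$, $A=A_N$, $\eta=\eta_N$, and suppose that $M<\infty$. For every node $u$ and every $m$ with $|mP-t|\le3P$,
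\begin{equation}\label{track}
|\phi_u^N(mP)-y_u(m)|\le(M-1)A.
\end{equation}
Moreover, $|L_u(t)-t|\le3MA$.
\end{lem}
\begin{proof}
Every beacon reaches $u$ within time $D$ of its creation. Let $l\ge1$ and $n=\max(M,l)$. Both $\beta_u(m)$ and $\beta_u(m-l)$ are within $(6+l)P\le20nP$ of $t$. Hence
\begin{equation}\label{ydiff}
|y_u(m)-y_u(m-l)-lP|\le D+n\eta\le nA.
\end{equation}
Suppose that $\phi_u^N(mP)<y_u(m)$. Let $l\ge1$ be the least integer with $\phi_u^N((m-l)P)\ge y_u(m-l)$. It exists because equality holds in the epochs up to $3$. In each of the last $l$ epochs the right endpoint was chosen, so $\phi_u^N(mP)\ge y_u(m-l)+l(P+A)$. By (\ref{ydiff}),
\[
y_u(m)-\phi_u^N(mP)\le(n-l)A\le(M-1)A.
\]
The case $\phi_u^N(mP)>y_u(m)$ is symmetric. This proves (\ref{track}).

By (\ref{convert}), $y_u(m)-\tau_u(t)=mP-t\pm(D+M\eta)$. Combine this with (\ref{track}) at the two multiples of $P$ that enclose $t$, interpolate, and use (\ref{tail}). We get
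\[
|\phi_u^1(t)-\tau_u(t)|\le D+M\eta+(M-1)A+A\le2MA.
\]
Since $\tau_u(t)=\phi_u^1(L_u(t))$ and $\phi_u^1$ has slope at least $3/4$, the last claim follows.
\end{proof}

\subsection{Descent through the levels}

Call a function on a set of nodes \emph{$S$-Lipschitz} if it changes by at most $S$ along each edge with both ends in that set.

\begin{lem}[Descent]\label{descent}
Suppose that levels $k,\dots,N$ are calm, and let $|z-z_0|\le P_k$. There is an $S_k$-Lipschitz function $\Psi$ on $B(i,2\rho_k)$ such that, for all $u$ in this ball,
\begin{equation}
T_u^k(z)=\Psi_u\pm3\eta_k,\qquad|T_u^k(z)-t|\le11P_k.
\end{equation}
Consequently, for $u,j\in B(i,\rho_k)$,
\begin{equation}\label{pair}
|T_u^k(z)-T_j^k(z)|\le S_k\,d(u,j)+6\eta_k.
\end{equation}
\end{lem}
\begin{proof}
A shortest path between two nodes of $B(i,\rho_k)$ stays in $B(i,2\rho_k)$, so (\ref{pair}) follows from the first claim. We prove that claim by downward induction on $k$. Write $P,A,\eta$ for $P_k,A_k,\eta_k$.

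It suffices to treat the points $z=mP$ with $|z-z_0|\le2P$, and to obtain the error $2\eta$ there. Indeed, $T_u^k=\phi_u^k-x_u\circ T_u^k$ is increasing, and $\phi_u^k$ is linear between two consecutive such points. So $T_u^k$ differs from its linear interpolant by at most $\eta$. A convex combination of $S_k$-Lipschitz functions is $S_k$-Lipschitz.

\emph{Level $N$.} By Lemma~\ref{top}, $|z_0-t|\le3A\le P$. Hence $|mP-t|\le3P$ and $\phi_u^N(mP)=y_u(m)$. By (\ref{convert}), $T_u^N(mP)=\beta_u(m)+3P\pm\eta$, which is within $4P$ of $t$. The arrival times $\beta_u(m)$ are $1$-Lipschitz in $u$, as required.

\emph{Level $k<N$: locating the epoch.} Write $S=S_{k+1}$, $Q=Q_k$, $R=R_k$ and $\rho=\rho_k=2P/S$. By Lemma~\ref{admissible},
\[
|\phi_i^{k+1}(z)-\tau_i(t)|=|\phi_i^{k+1}(z)-\phi_i^1(z_0)|\le\tfrac54\cdot2P+2A\le3P.
\]
Thus $|T_i^{k+1}(z)-t|\le3P+\eta$. By (\ref{Rbound}), inequality (\ref{pair}) for level $k+1$ applies on $B(i,3\rho)$, with $6\eta_{k+1}=0.6A$. For $u$ in this ball it gives
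\begin{equation}\label{locate}
|T_u^{k+1}(z)-t|\le3P+\eta+3\rho S+0.6A\le10P.
\end{equation}
As $3\rho\le6P$, calmness of level $k$ applies to these nodes. The creation times of the tokens $(k,m)$ are therefore $e_u=T_u^{k+1}(z)-3P\pm\eta$. They lie within $14P$ of $t$ and satisfy
\begin{equation}\label{emit}
|e_u-e_j|\le S\,d(u,j)+0.7A,\qquad u,j\in B(i,3\rho).
\end{equation}

\emph{The effect of flooding.} For $u\in B(i,2\rho)$ define
\[
F_u:=\min_{0\le h\le R}\,[\theta_u(h)+Qh].
\]
A token of count at most $h$ was created within distance $h\le R\le\rho$ of $u$. So (\ref{emit}) gives
\begin{equation}\label{arrive}
e_u-Sh-0.7A\le\theta_u(h)\le e_u.
\end{equation}
As $Q>S$, it follows that $0\le e_u-F_u\le0.7A$. As $(Q-S)R\ge A$, the term $h=R$ exceeds $e_u$. The minimum is therefore attained at some $h<R$.

For this $h$, node $u$ broadcasts a token of count at most $h+1$ at time $\theta_u(h)$. Every neighbor $j$ thus has $\theta_j(h+1)\le\theta_u(h)+1$. Hence $F_j\le F_u+Q+1$, and $F$ is $S_k$-Lipschitz on $B(i,2\rho)$.

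\emph{The update.} By (\ref{arrive}) and $SR\le2P$, all the times $\theta_u(h)$ lie within $17P$ of $t$. By (\ref{convert}), the maximum in (\ref{update}) equals $e_u-F_u\pm\eta$. Truncation at $A$ preserves this, because $e_u-F_u\le A$. So $\delta_u=e_u-F_u\pm\eta$.

Since $\delta_u\le A$, (\ref{locate}) and (\ref{convert}) place $T_u^k(z)$ within $11P$ of $t$. Finally, $\phi_u^k(z)=\tau_u(e_u)+3P-\delta_u$, so that
\[
T_u^k(z)=e_u+3P-\delta_u\pm\eta=F_u+3P\pm2\eta.
\]
We take $\Psi=F+3P$.
\end{proof}

\begin{cor}[Offsets when the upper levels are calm]\label{calmbound}
If levels $k,\dots,N$ are calm and $d=d(i,j)\le\rho_k$, then
\begin{equation}
|L_i(t)-L_j(t)|\le4(N-k+1)\,d+4A_{k-1}.
\end{equation}
\end{cor}
\begin{proof}
For $u\in\{i,j\}$, let $\zeta_u:=\phi_u^k(z_0)-\phi_u^1(z_0)\in[0,2A_{k-1}]$. By Lemma~\ref{descent} and (\ref{convert}),
\[
\tau_u(t)-\phi_u^1(z_0)=t-T_u^k(z_0)+\zeta_u\pm\eta_k.
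\]
The left side vanishes for $u=i$. Subtracting the two relations and using (\ref{pair}), we get
\[
|\phi_j^1(L_j(t))-\phi_j^1(z_0)|\le S_kd+8\eta_k+2A_{k-1}\le S_kd+3A_{k-1}.
\]
Now use the slope bound $3/4$ and (\ref{Sbound}).
\end{proof}

\subsection{Performance guarantees}

\begin{thm}[Pathwise bound]\label{pathwise}
Fix $\gamma\in(0,1)$. There is $C=C(\gamma,\mu)$ such that on every connected graph, for all clocks, all delays in $[0,1]$, all $t\ge0$ and all $j\ne i$, the protocol of Section~\ref{protocol} satisfies
\begin{equation}
|L_i(t)-L_j(t)|\le C\bigl(\Phi(d(i,j))+\omega(i,t)^C\bigr),\qquad|L_i(t)-t|\le CD\,\omega(i,t)^C.
\end{equation}
\end{thm}
\begin{proof}
Assume that $\omega=\omega(i,t)$ is finite, and let $d=d(i,j)$. Since $\gamma\lambda^2=1/\lambda$, Lemma~\ref{scales} gives $(20P_k)^\gamma\le40A_{k-1}^{1/\lambda}$. Also, $B(i,20P_N)$ is the whole network. By the definition of $\omega$, level $k\le N$ is therefore calm whenever
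\[
A_{k-1}\ge A_*:=(400\,\omega)^{\lambda/(\lambda-1)}.
\]
In all cases $M\le\lceil(400\,\omega)^{1/(1-\gamma)}\rceil$. The second inequality of the theorem now follows from Lemma~\ref{top}.

If $A_{N-1}<A_*$, then $A_N\le A_*^\lambda$, and Lemma~\ref{top} gives $|L_i(t)-L_j(t)|\le6MA_N\le C\omega^C$. Otherwise let $k_*$ be the least $k\ge1$ with $A_{k-1}\ge A_*$. Levels $k_*,\dots,N$ are calm. If $k_*>1$, then $A_{k_*-1}\le A_{k_*-2}^\lambda\le A_*^\lambda$.

Let $k$ be the least level with $\rho_k\ge d$. Corollary~\ref{calmbound}, applied at level $\max(k,k_*)$, yields
\begin{equation}\label{almost}
|L_i(t)-L_j(t)|\le4(N-k+1)\,d+4A_{k-1}+4A_*^\lambda.
\end{equation}
If $k<N$, then $2P_k\ge\rho_k\ge d$, so $q_k\ge c\log2d$. Since $q_N\le C\log2D$, Lemma~\ref{scales} gives $(N-k+1)d\le C\Phi(d)$. This is also true for $k=N$.

It remains to bound $A_{k-1}$. If $k>1$, then $\rho_{k-1}<d$, so $A_{k-1}\le P_{k-1}\le S_kd\le C\Phi(d)$. If $k=1$, then $A_0\le\underline A\le C\Phi(d)$, because
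\[
\Phi(d)\ge\max\{1,\ d-\log\log2d+\log\log2D\}\ge\max\{1,\ \log\log2D\}.
\]
Substituting in (\ref{almost}) completes the proof.
\end{proof}

\begin{cor}[Deterministic clocks]\label{mask}
Suppose that $|x_u(t)-x_u(s)|\le w(1+|t-s|)^\gamma$ for all $u,s,t$, where $0<\gamma<1$. On every connected graph and for all delays in $[0,1]$, the protocol achieves $|L_i(t)-L_j(t)|\le C\Phi(d(i,j))$ for all pairs $i\ne j$ at all times, with $C=C(\gamma,\mu,w)$.
\end{cor}
\begin{proof}
Here $\omega(i,t)\le\max(1,3w)$, and $\Phi\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part 1]
Take $\gamma=2/3$, and combine Theorem~\ref{pathwise} with Lemma~\ref{moments}. The wander does not depend on the delays, so these may be chosen in any way.
\end{proof}

\subsection{Unknown constant frequency errors}

The model gives every skew mean one. The upper bound does not depend on this normalization being exact.

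\begin{cor}[Calibration]\label{calib}
Let Assumptions~\ref{clocks} and~\ref{growth} hold. Suppose that node $u\ne0$ reads $\kappa_u\tau_u(t)$ in place of $\tau_u(t)$, where $\kappa_u\in[1-\mu/4,1+\mu/4]$ is an unknown constant. There is a protocol, admissible with respect to these clocks, that satisfies (\ref{upper}) for all $t\ge16D^2$.
\end{cor}
\begin{proof}
The reference floods an additional beacon at each time $2^n$, $n\ge0$. Node $u$ keeps an estimate $\hat\kappa_u$, initially $1$. When it receives a beacon $n$ newer than all previous ones, it divides its current reading by $2^n$, and takes the nearest point of $[1-\mu/4,1+\mu/4]$ as its new estimate. It runs the protocol of Section~\ref{protocol}, with $\gamma=2/3$ and tolerance $\mu/3$, on the clock
\[
\tilde\tau_u(t):=\int_0^t\frac{\kappa_u}{\hat\kappa_u(s)}\,d\tau_u(s).
\]
This is admissible, since $(1+\mu/3)/(1-\mu/4)\le1+\mu$ and $(1-\mu/3)/(1+\mu/4)\ge1-\mu$.

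Let $\omega_0=\omega(i,0)$ and $\omega_t=\omega(i,t)$ be the wanders of the clocks $\tau_u$. At any time $s\ge4D$, the newest beacon held by $u$ has $2^n\ge3s/8$, and it was delayed by at most $D$. Also $|x_u|\le\omega_0s^{2/3}$ on $[0,s]$. Hence
\[
|\kappa_u/\hat\kappa_u(s)-1|\le C(D/s+\omega_0s^{-1/3}),\qquad s\ge4D.
\]
The left side is at most $1$ for all $s$.

Let $t\ge16D^2$, $r\ge1$ and $u\in B(i,r)$. We bound the variation of $\tilde\tau_u-\tau_u$ on $[t-r,t+r]$. If $r\le t/2$, it is at most
\[
C\omega_0t^{-1/3}(2r+\omega_tr^{2/3})\le C\omega_0\omega_tr^{2/3}.
\]
If $r>t/2$, cover $[0,3r]$ by $[0,4D]$ and successive intervals $[s,2s]$. The first contributes at most $C\omega_0D$, and $[s,2s]$ contributes at most $C\omega_0(D+\omega_0s^{2/3})$. Since $D\le\sqrt r$, the sum is at most $C\omega_0^2r^{2/3}$.

The clocks $\tilde\tau_u$ therefore have wander at most $C\omega_0(\omega_0+\omega_t)$ at $(i,t)$. Apply Theorem~\ref{pathwise} and Lemma~\ref{moments}.
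\end{proof}

\section{Fundamental limit}\label{limit}

We now prove part 2 of Theorem~\ref{main}. Fix an admissible protocol, $t_0$ and $d$. Let $Kd$ be the left side of (\ref{lower}). We may assume that $K<\infty$.

Choose a shortest path from node $0$ to a node farthest from it. Its length is at least $D/2$. A \emph{segment} $(i,j)$ is a piece of this path whose length is a multiple of $d$, with $i$ the end nearer to $0$. By the triangle inequality,
\begin{equation}\label{Kbound}
\|L_i(t)-L_j(t)\|_2\le K\,d(i,j)
\end{equation}
for every segment, every deterministic pattern and every $t\ge t_0$. The \emph{gradient} of the segment is $\E[L_i(t)-L_j(t)]/d(i,j)$. By (\ref{Kbound}), it lies in $[-K,K]$.

\subsection{Slotted delays}

Take a deterministic pattern, a time $t_1\ge t_0$ and an integer $J\ge1$. Take also a function $\psi$ on the nodes that is $\frac18$-Lipschitz and has values in $[0,J/8]$. Give node $u$ the grid
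\begin{equation}
g_u(n):=t_1+1+\frac n4+\frac{\psi_u}{J}\min\{\max(n,0),J\},\qquad n\ge-4.
\end{equation}
Define a new pattern as follows. Packets sent up to time $t_1$ keep their delays. A packet sent by $u$ during $(g_u(n-1),g_u(n)]$, $n\ge-3$, reaches its neighbor $j$ at time $g_j(n+1)$.

Grid steps lie in $[1/4,3/8]$, and the grids of neighbors differ by at most $1/8$. So the new delays lie in $[1/8,7/8]$. We call the pattern with $\psi=0$ the \emph{flat continuation} from $t_1$.

\begin{lem}[A hidden shift]\label{shift}
Let $(i,j)$ be a segment of length $b\le J$, and let $t_2:=t_1+1+J/4$. There is a deterministic pattern under which the gradient of $(i,j)$ at time $t_2$ exceeds its value under the flat continuation by at least
\begin{equation}
\frac1{16}-C_1(K+1)\sqrt{b^{\nu+2}/J}.
\end{equation}
\end{lem}
\begin{proof}
Use the slotted pattern with $\psi_u=\frac18\max\{b-d(u,j),0\}$. Then $\psi_0=\psi_i=0$ and $\psi_j=b/8$. Primes refer to this pattern, and unprimed quantities to the flat one.

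Let $Z$ consist of the coins, all clock paths on $[0,t_1+1]$, and the readings $\tau_u(g_u(n))$ for all nodes $u$ and $1\le n\le J$. We claim that
\[
f:=L_i(g_i(J))-L_j(g_j(J))
\]
is the same function of $Z$ under both patterns.

The two executions agree up to time $t_1+1$. By then all packets sent up to time $t_1$ have arrived. Any later packet falls in slot $n$ exactly when the sender's reading is in $(\tau_u(g_u(n-1)),\tau_u(g_u(n))]$. It is then received at the receiver's $(n+1)$-th grid reading. By induction on $n$, everything that a node sees and does up to its $n$-th grid point, indexed by its own clock, is determined by $Z$ in a way that does not involve $\psi$. This proves the claim.

Let $\PP,\PP'$ be the two laws of $Z$. The clocks are independent, and $H^2$ is subadditive over products. The grid changes at no more than $\Gamma b^\nu$ nodes, none of which is the reference. Lemma~\ref{sampling} gives
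\begin{equation}\label{Hbound}
H^2(\PP,\PP')\le C\sum_uJ(\psi_u/J)^2\le Cb^{\nu+2}/J.
\end{equation}

Under the flat pattern, $L_i(t_2)-L_j(t_2)=f$. Under the other one,
\[
L_i(t_2)-L_j(t_2)=f+Y,\qquad Y:=L_j(t_2+b/8)-L_j(t_2).
\]
By (\ref{rate}) and the moments of $a_j$, we have $\E'[Y]\ge(1-\mu)b/8\ge b/16$ and $\|Y\|_2'\le Cb$. So (\ref{Kbound}) gives $\|f\|_2\le Kb$ and $\|f\|'_2\le(K+C)b$. Factoring $d\PP'-d\PP$ as a difference of squares and applying the Cauchy-Schwarz inequality,
\[
|\E'[f]-\E[f]|\le H(\PP,\PP')\,\bigl(\|f\|_2+\|f\|_2'\bigr).
\]
Insert (\ref{Hbound}) and divide by $b$.
\end{proof}

\subsection{Accumulating the shifts}

\begin{proof}[Proof of Theorem~\ref{main}, part 2]
Apply Lemma~\ref{shift} with $b=d$, and let $J\to\infty$. Both gradients lie in $[-K,K]$, so
\begin{equation}\label{basic}
K\ge1/32.
\end{equation}
Next let $b_n:=(2d)^{(\nu+3)^n}$ for $n\ge0$, and let $n_*$ be the largest $n$ with $b_n\le D/2$. If there is no such $n$, then $\Phi(d)\le Cd$, and (\ref{basic}) suffices. Otherwise $\Phi(d)\le C(1+n_*)d$. By (\ref{basic}) we may assume that $n_*$ exceeds any given constant. We may also assume that $K\le n_*$, since otherwise we are done.

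Suppose that a segment of length $b_{n+1}$ has gradient $\chi$ at a time $t_1\ge t_0$ under some deterministic pattern, where $n_*/2\le n<n_*$. Take $J=b_{n+1}/16$, which is an integer and is at least $b_n$.

Under the flat continuation, (\ref{rate}) shows that the expected increment of any logical clock on $[t_1,t_2]$ lies between $(1-\mu)(t_2-t_1)$ and $(1+\mu)(t_2-t_1)$. As $2\mu\le1$, the gradient at time $t_2$ is at least
\[
\chi-\frac{t_2-t_1}{b_{n+1}}=\chi-\frac1{64}-\frac1{b_{n+1}}.
\]
Cut the segment into pieces of length $b_n$. Its gradient is the average of theirs, so some piece has at least this gradient. Gradients are expectations, so the choice of this piece involves no randomness.

Apply Lemma~\ref{shift} to the piece. Since $b_{n+1}=b_n^{\nu+3}$, we obtain a deterministic pattern under which a segment of length $b_n$ has gradient at least
\[
\chi+\frac3{64}-\frac1{b_{n+1}}-\frac{4C_1(K+1)}{\sqrt{b_n}}\ \ge\ \chi+\frac1{32}
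\]
at time $t_2$. The inequality holds because $b_n\ge2^{2^{n_*}}$, $K\le n_*$, and $n_*$ is large.

Start at time $t_0$ with any pattern and any segment of length $b_{n_*}$. Perform this step for $n=n_*-1,\dots,\lceil n_*/2\rceil$. The gradient rises by at least $\lfloor n_*/2\rfloor/32$ while staying in $[-K,K]$. Hence $K\ge\lfloor n_*/2\rfloor/64\ge c\,\Phi(d)/d$.
\end{proof}

\section{Conclusion}

For the clock model of~\cite{FBK}, on networks of polynomial growth with arbitrary bounded delays, we have found the order of the best root-mean-square offset at every distance up to half the diameter. Between neighbors it is $\log\log D$. The familiar $\log D$ is thus tied to skews whose errors do not average out, although some dependence on the diameter remains even when they do.

The results have limits. They are asymptotic in $D$, and we have not optimized the constants, which are large. Theorem~\ref{main} bounds each pair of nodes at each time in mean square; the uniform bound of Corollary~\ref{mask} needs a deterministic hypothesis. The lower bound uses both sides of the rate constraint (\ref{rate}). We leave open the stochastic problem on graphs of faster growth. We also leave open the case of oscillators whose Allan variance stops decreasing at long averaging times, as the mote measurements in~\cite{FBK} do.

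\appendices

\section{Proof of Lemma~\ref{moments}}\label{appA}

Drop the node index and put $\sigma^2:=\ep^2/(2\alpha)$. We have $0\le\Cov(X(s),X(s'))\le\sigma^2e^{-\alpha|s-s'|}$. The skew is a Wick exponential~\cite{Janson}. It therefore expands as $a(s)=1+\sum_{n\ge1}Z_n(s)$, where $Z_n(s)$ lies in the $n$-th Wiener chaos and
\[
\E[Z_n(s)Z_n(s')]=\Cov(X(s),X(s'))^n/n!.
\]
For an interval $I\subset[0,\infty)$ this gives $\|\int_IZ_n\|_2^2\le2|I|\sigma^{2n}/(\alpha\,n!)$.

Hypercontractivity~\cite[Ch.~5]{Janson} states that $\|Z\|_p\le(p-1)^{n/2}\|Z\|_2$ for $p\ge2$ and $Z$ in the $n$-th chaos. The series $\sum_n(p-1)^{n/2}\sigma^n/\sqrt{n!}$ converges, so
\[
\|x(s)-x(s')\|_p\le C_p|s-s'|^{1/2}\qquad\text{for all } s,s'\in\R.
\]
Cut an interval $I$ into $2^l$ equal pieces. The largest increment of $x$ over a piece has $L^p$ norm at most $2^{l/p}C_p(2^{-l}|I|)^{1/2}$. For $p>2$ these bounds are summable in $l$. Dyadic chaining and continuity then give $\|\osc(x;I)\|_p\le C_p|I|^{1/2}$.

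In the definition of $\omega$, restricting $r$ to powers of $2$ costs a factor at most $2$. By Assumption~\ref{growth},
\[
\E[\omega(i,t)^p]\le1+C_p\sum_{l\ge0}\Gamma\,2^{l\nu}\,2^{lp(1/2-2/3)}.
\]
This is finite for $p>6\nu$. Smaller values of $p$ follow from Jensen's inequality.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{sampling}}\label{appB}

We use standard properties of the Hellinger distance (see, e.g., \cite{Tsybakov}). It is a metric, and it does not increase under measurable maps. Its square is jointly convex, subadditive over products, and at most the Kullback-Leibler divergence.

Put $\sigma^2=\ep^2/(2\alpha)$, $\eta:=\ell-1/4$, and
\[
Y_n:=X(t_*+n\ell),\qquad I_n:=\tau(t_*+n\ell)-\tau(t_*+(n-1)\ell).
\]
It is enough to compare the joint laws of the past up to $t_*$, the $Y_n$ and the $I_n$.

\emph{Step 1: the sampled states.} Given the past and $Y_1,\dots,Y_{n-1}$, the variable $Y_n$ is Gaussian with mean $e^{-\alpha\ell}Y_{n-1}$ and variance $\sigma^2(1-e^{-2\alpha\ell})\ge c$. Changing $\ell$ by $\eta$ gives a divergence of at most $C\eta^2(1+Y_{n-1}^2)$. As $\E[Y_{n-1}^2]\le\sigma^2$, the chain rule bounds the total divergence for the past and the $Y_n$ by $CJ\eta^2$.

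Given the past and all the $Y_n$, the $I_n$ are independent. The law of $I_n$ depends on the conditioning only through $(y,y')=(Y_{n-1},Y_n)$. We shall show that for fixed $(y,y')$, the two conditional laws of $I_n$ satisfy
\begin{equation}\label{cond}
H^2\le C\eta^2e^{C(|y|+|y'|)}.
\end{equation}
The right side has expectation at most $C\eta^2$. The lemma then follows from subadditivity and the triangle inequality, by changing first the law of the $Y_n$ and then the conditional laws.

\emph{Step 2: a representation of $I_n$.} Given its endpoints, $X$ is an Ornstein-Uhlenbeck bridge. Its covariance operator is $\ep^2(\alpha^2-d^2/dt^2)^{-1}$ with Dirichlet boundary conditions. Expanding in eigenfunctions, the process $X(t_*+(n-1+s)\ell)$, $0\le s\le1$, has the law of
\[
\frac{y\sinh(\alpha\ell(1-s))+y'\sinh(\alpha\ell s)}{\sinh(\alpha\ell)}+\sum_{p\ge1}c_p(\ell)\,\xi_p\sqrt2\sin(p\pi s),\qquad c_p(\ell):=\frac{\ep\sqrt\ell}{\sqrt{\pi^2p^2+\alpha^2\ell^2}},
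\]
where the $\xi_p$ are independent standard normal variables.

Fix $\xi_p$ for $p\ge2$. Write $\xi=\xi_1$ and $v(\ell,s):=c_1(\ell)\sqrt2\sin(\pi s)$. Then
\[
\log I_n=\Lambda(\ell,\xi):=\log\int_0^1e^{U(\ell,s)+\xi v(\ell,s)}\,ds.
\]
Here $U$ is the sum of $\log\ell$, the mean of the bridge, the terms with $p\ge2$, and $-\frac12\Var X(t_*+(n-1+s)\ell)$.

The last of these terms is bounded. Its $\ell$-derivative is at most $\alpha\sigma^2(n-1+s)e^{-\alpha(n-1+s)/2}\le C$ in absolute value. Moreover, $c_p(\ell)-\ep\sqrt\ell/(\pi p)$ and its derivative are $O(p^{-3})$. So $U$ is continuously differentiable in $\ell$, and $|U|+|\partial_\ell U|\le CG$ uniformly in $\ell$ and $s$, where
\[
G:=1+|y|+|y'|+\sup_s\Bigl|\sum_{p\ge2}\frac{\xi_p\sqrt2\sin(p\pi s)}{\pi p}\Bigr|+\sum_{p\ge2}\frac{|\xi_p|}{p^3}.
\]
The first series is a Brownian bridge with its first mode removed. Hence the two random terms of $G$ have exponential moments of all orders.

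\emph{Step 3: Fisher information.} Since $v>0$ on $(0,1)$, the map $\xi\mapsto\Lambda(\ell,\xi)$ is an increasing diffeomorphism of $\R$. Let $\langle\cdot\rangle$ denote the average over $s$ with weight proportional to $e^{U+\xi v}$, and put $w:=\partial_\ell(U+\xi v)$. The partial derivatives of $\Lambda$ are
\[
\Lambda_\xi=\langle v\rangle,\quad\Lambda_\ell=\langle w\rangle,\quad\Lambda_{\xi\xi}=\langle v^2\rangle-\langle v\rangle^2,\quad\Lambda_{\xi\ell}=\langle\partial_\ell v\rangle+\langle vw\rangle-\langle v\rangle\langle w\rangle.
\]
All four are at most $C(G+|\xi|)$ in absolute value. Also $\Lambda_\xi\ge ce^{-C(G+|\xi|)}$, because the normalized weight is at least $e^{-C(G+|\xi|)}$.

The density of $\log I_n$ at the point $z=\Lambda(\ell,\xi)$ is $f_\ell(z)=(2\pi)^{-1/2}e^{-\xi^2/2}/\Lambda_\xi$. At fixed $z$ we have $\partial_\ell\xi=-\Lambda_\ell/\Lambda_\xi$. Therefore
\[
|\partial_\ell\log f_\ell(z)|=\Bigl|\frac{\xi\Lambda_\ell-\Lambda_{\xi\ell}}{\Lambda_\xi}+\frac{\Lambda_{\xi\xi}\Lambda_\ell}{\Lambda_\xi^2}\Bigr|\le Ce^{C(G+|\xi|)}.
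\]
Squaring and integrating over the normal variable $\xi$ gives $\int(\partial_\ell\sqrt{f_\ell})^2dz\le Ce^{CG}$ for all $\ell\in[1/4,3/8]$. By the Cauchy-Schwarz inequality,
\[
\int\bigl(\sqrt{f_\ell}-\sqrt{f_{1/4}}\bigr)^2dz\le\eta\int_{1/4}^{\ell}\int\bigl(\partial_{\ell'}\sqrt{f_{\ell'}}\bigr)^2dz\,d\ell'\le C\eta^2e^{CG}.
\]
Finally, average over $(\xi_p)_{p\ge2}$, whose law does not depend on $\ell$, and use the convexity of $H^2$. This proves (\ref{cond}).
\hfill$\blacksquare$

\end{document}
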